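# On the Hölder exponent of the largest solution of rational matrix equations in stochastic control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Riccati equations, stochastic systems, parameter dependence, Hölder continuity, resolvent positive operators

## 1 Introduction

The subject of this paper is the sensitivity of the algebraic Riccati equation of stochastic control, which goes back to Wonham [Won68]. We use the general form of Damm and Hinrichsen ([DH00], [DH01]), with indefinite weights and an arbitrary positive noise operator. Call the data *admissible* if the system is stabilizable and the Riccati inequality has a solution at which the matrix to be inverted is positive definite. The equation then has a largest solution $X_+$ with this definiteness property. By [DH00, Theorem 22], $X_+$ is an analytic function of the weight matrix on the open set where it is stabilizing. The later perturbation bounds of [CFLC13] also concern stabilizing solutions.

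Less is known at the remaining admissible data. For the *deterministic* equation, $X_+$ is continuous there ([RR88], [LR95]), and its behaviour can be studied through a Hamiltonian matrix (e.g. [MX23]). In the *stochastic* case, $X_+$ solves a semidefinite program [ARZ00]. Sturm's error bound [Stu00] therefore limits the increase of $X_+$ when one fixed weight is increased. This bound is one-sided and its constant depends on the data. General semidefinite programs without strictly feasible points need not even have a continuous value [SW16].

We determine the local Hölder exponent of $X_+$, as a function of all coefficients jointly, at every admissible point. It is exactly $2^{-r}$, where $r$ counts the critical subsystems of the closed loop and is at most the state dimension $n$. The points treated in [DH00, Theorem 22] are those with $r=0$. The worst exponent $2^{-n}$ already occurs for a fixed real system with one input and one Wiener process, when only the weight varies. Without noise the exponent is at least $1/(2n)$.

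The idea of paying one square root for each reduction step is taken from [Stu00]. It also appears for monotone polynomial systems, with one step per strongly connected component [SEY13]. The additional difficulty here is that perturbations destroy the invariant subspaces along which one would reduce. We use instead the eigenspaces of Lyapunov matrices of the perturbed systems.

Sec. 2 fixes the setting and quotes the results we need. In Sec. 3 we define $r$ and interpret it for Itô systems. The main theorem is stated and proved in Sec. 4.

## 2 The Riccati operator and its data

Let $\mathcal H^n$ be the real space of Hermitian $n\times n$ matrices over $\mathbb K=\mathbb R$ or $\mathbb C$, with the usual order and $\langle X,Y\rangle=\operatorname{tr}(XY)$. We use the spectral norm for matrices and the induced norms for operators. A linear operator is *positive* if it preserves nonnegative definiteness. The letters $C,c$ denote positive constants that may change from line to line.

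### 2.1 Resolvent positivity

For a linear operator $T$ on $\mathcal H^n$ let $\beta(T)$ be the spectral abscissa. We call $T$ *stable* if $\beta(T)<0$, and *resolvent positive* if $(\alpha-T)^{-1}$ is positive for all large $\alpha$.

**Proposition 1** ([SV70]; [DH00, Theorem 12, Corollary 13]) *Resolvent positivity of $T$ is equivalent to positivity of $e^{tT}$ for all $t\ge0$, and also to*
$$X\ge0,\quad Xx=0\quad\Longrightarrow\quad x^*T(X)x\ge0. \tag{1}$$
*For such $T$ the following hold.*

*(i) $T(Y)=\beta(T)Y$ for some nonzero $Y\ge0$.*

*(ii) $T$ is stable $\iff$ $-T$ has a positive inverse $\iff$ $T(W)<0$ for some $W\ge0$. By (1), such a $W$ is positive definite.*

Positive operators and the Lyapunov operators $\mathcal L_A(X)=A^*X+XA$ are resolvent positive. The property is inherited by sums, limits and adjoints. It is also inherited by the *compressions*
$$T^U(X)=U^*T(UXU^*)U,\qquad U^*U=I.$$
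Note that $(T^U)^*=(T^*)^U$.

### 2.2 The largest solution

The *data* are quadruples $d=(A,B,\Pi,M)$ with $A\in\mathbb K^{n\times n}$, $B\in\mathbb K^{n\times m}$, a positive operator $\Pi:\mathcal H^n\to\mathcal H^{n+m}$ and a weight $M\in\mathcal H^{n+m}$. Let $\|d\|$ be the sum of the four norms, and write $d+t=(A,B,\Pi,M+tI)$. Set
$$\Gamma(X)=\begin{bmatrix}A^*X+XA&XB\\B^*X&0\end{bmatrix}+\Pi(X),\qquad \Gamma(X)+M=\begin{bmatrix}P(X)&S(X)\\S(X)^*&Q(X)\end{bmatrix}.$$
We consider the equation
$$\mathcal R(X):=P(X)-S(X)Q(X)^{-1}S(X)^*=0 \tag{2}$$
on $\operatorname{dom}_+\mathcal R=\{X\mid Q(X)>0\}$. Solutions are always understood to lie in this set. There $\mathcal R(X)\ge0$ is equivalent to $\Gamma(X)+M\ge0$, and likewise for the strict inequalities.

For $F\in\mathbb K^{m\times n}$ define the resolvent positive closed-loop operator
$$\Gamma_F(X)=J_F^*\Gamma(X)J_F=\mathcal L_{A+BF}(X)+J_F^*\Pi(X)J_F,\qquad J_F=\begin{bmatrix}I\\F\end{bmatrix}.$$
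For $X\in\operatorname{dom}_+\mathcal R$, the matrix $F(X)=-Q(X)^{-1}S(X)^*$ minimizes $J_F^*(\Gamma(X)+M)J_F$, and
$$(\Gamma(X)+M)J_{F(X)}=\begin{bmatrix}\mathcal R(X)\\0\end{bmatrix},\qquad \mathcal R'_X=\Gamma_{F(X)}. \tag{3}$$
We call $X$ *stabilizing* if $\beta(\mathcal R'_X)<0$, and *almost stabilizing* if $\beta(\mathcal R'_X)\le0$.

**Definition 2** *The set $\mathcal D$ of* admissible data *consists of those $d$ for which $\Gamma_G$ is stable for some $G$ and $\mathcal R(\hat X)\ge0$ for some $\hat X\in\operatorname{dom}_+\mathcal R$.*

**Theorem 3** ([DH00, Theorem 17], [DH01]) *For $d\in\mathcal D$ the inequality $\mathcal R(X)\ge0$ has a largest solution $X_+(d)$ in $\operatorname{dom}_+\mathcal R$. It solves (2) and is almost stabilizing. It is stabilizing if and only if $\mathcal R(X)>0$ is solvable in $\operatorname{dom}_+\mathcal R$. Every stabilizing solution of (2) equals $X_+(d)$.*

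The quoted theorem assumes a stabilizing matrix $X$ rather than a feedback $G$. A standard argument provides one (compare [AR26, Theorem 4.4]). Solve $J_G^*(\Gamma(X)+M)J_G=-I$. Then $\Gamma_G(X-\hat X)\le-I$, so $X\ge\hat X$ and $Q(X)>0$. The minimizing property of $F(X)$ gives $\Gamma_{F(X)}(X-\hat X)\le-I$, so $X$ is stabilizing.

For fixed $A,B,\Pi$, the admissible weights thus form the set called $\mathcal M_0\cap\mathcal M_1$ in [DH00]. The subset on which $X_+$ is stabilizing is called $\mathcal M_2$ there.

## 3 Critical subsystems

Let $T$ be resolvent positive. We call a subspace $\mathcal V\subset\mathbb K^n$ *invariant* if $X\mathcal V=0$ implies $T(X)\mathcal V=0$ for all $X\in\mathcal H^n$. A *chain* of length $k$ is a sequence of invariant subspaces
$$0=\mathcal V_0\subsetneq\mathcal V_1\subsetneq\dots\subsetneq\mathcal V_k=\mathbb K^n.$$
Its *sections* are the compressions $T^{(j)}=T^{U_j}$, where the columns of $U_j$ form an orthonormal basis of $\mathcal V_j\cap\mathcal V_{j-1}^\perp$.

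**Definition 4** *If $T$ is stable, put $r(T)=0$. If $\beta(T)=0$, let $r(T)\in\{1,\dots,n\}$ be the greatest length of a chain all of whose sections have spectral abscissa $0$. For $d\in\mathcal D$ put $r(d)=r(\mathcal R'_{X_+(d)})$.*

**Lemma 5** *(i) For every chain, $\beta(T)=\max_j\beta(T^{(j)})$ and*
$$X\mathcal V_{j-1}=0\quad\Longrightarrow\quad U_j^*T(X)U_j=T^{(j)}(U_j^*XU_j). \tag{4}$$

*(ii) If $0\ne V\ge0$ and $T^*(V)=0$, then $\operatorname{im}V$ is invariant, and the compression of $T$ to $\operatorname{im}V$ has spectral abscissa $0$.*

**Proof:** (i) Let $E$ be the orthogonal projection onto an invariant subspace, and let $EXE=0$. For each $\delta>0$ there is a $\gamma$ with $\pm X\le\delta E+\gamma(I-E)$. Invariance gives $e^{tT}(I-E)E=0$, so
$$\pm Ee^{tT}(X)E\le\delta Ee^{tT}(E)E.$$
Letting $\delta\to0$ and differentiating at $t=0$, we find $ET(X)E=0$. If $X\mathcal V_{j-1}=0$, this applies to $\mathcal V_j$ and the matrix $X-U_jU_j^*XU_jU_j^*$, which proves (4).

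By (4), $T^{(j)}$ is a quotient of a restriction of $T$, so $\beta(T^{(j)})\le\beta(T)$. Conversely, take $Y$ from Proposition 1(i) and the least $j$ with $Y\mathcal V_j\ne0$. By (4), $U_j^*YU_j\ne0$ is an eigenvector of $T^{(j)}$ for $\beta(T)$.

(ii) Let $X\ge0$ and $XV=0$. Then $e^{tT}(X)\ge0$ and $\langle e^{tT}(X),V\rangle=\langle X,V\rangle=0$. Hence $e^{tT}(X)V=0$ and so $T(X)V=0$. These $X$ span $\{X\in\mathcal H^n\mid XV=0\}$, which proves invariance.

If $U$ is an orthonormal basis of $\operatorname{im}V$, then $(T^U)^*$ annihilates $U^*VU>0$. Pairing with the eigenvector of $T^U$ from Proposition 1(i) gives $\beta(T^U)=0$. □

**Remark 6** The Itô system
$$dx=(Ax+Bv)\,dt+\sum_{i=1}^N(A_ix+B_iv)\,dw_i$$
corresponds to
$$\Pi(X)=\sum_{i=1}^N[A_i\ \ B_i]^*X[A_i\ \ B_i]. \tag{5}$$
Here the invariant subspaces of $\Gamma_F$ are the common invariant subspaces of $A+BF$ and all $A_i+B_iF$. For the nontrivial implication, take $X$ to be the projection onto $\mathcal V^\perp$.

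Let $F=F(X_+(d))$, and bring these matrices simultaneously to block triangular form with irreducible diagonal subsystems. By Lemma 5(i) and the Jordan–Hölder theorem, $r(d)$ is the number of diagonal subsystems that are not mean-square stable. In particular, $r(d)\le1$ for an irreducible closed loop.

## 4 The map $d\mapsto X_+(d)$

**Theorem 7** *Let $d_0\in\mathcal D$ and $r=r(d_0)$.*

*(i) There are a neighbourhood $\mathcal U$ of $d_0$ and a constant $C$ such that*
$$\|X_+(d)-X_+(d')\|\le C\|d-d'\|^{2^{-r}}\qquad\text{for all }d,d'\in\mathcal U\cap\mathcal D.$$

*(ii) Every neighbourhood of $d_0$ contains a point $d\in\mathcal D$ such that, for some $c>0$,*
$$\|X_+(d+\varepsilon)-X_+(d)\|\ge c\,\varepsilon^{2^{-r}}\qquad(0\le\varepsilon\le1).$$
*Hence (i) holds with no larger exponent. If the noise operator of $d_0$ has the form (5), then that of $d$ can be taken in this form, with additional Wiener processes.*

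*(iii) For every $n$ there are real data $d\in\mathcal D$ of the form (5) with $m=N=1$ such that*
$$\|X_+(d+\varepsilon)-X_+(d)\|\ge\tfrac1n\,\varepsilon^{2^{-n}}\qquad(0\le\varepsilon\le1).$$

Part (i) is proved in Secs. 4.1–4.3, part (ii) in Sec. 4.4, and part (iii) in Sec. 4.5.

### 4.1 A quadratic matrix inequality

The essential feature of the next estimate is its uniformity with respect to the operator.

**Proposition 8** *Let $T$ be resolvent positive with $\beta(T)\le0$, and let $r=r(T)$. There are $\rho,C>0$ with the following property. If $\tilde T$ is resolvent positive, $\|\tilde T-T\|\le\rho$, $\beta(\tilde T)\le0$ and $\varepsilon\in[0,1]$, then*
$$Y\ge0,\quad Y^2\le\tilde T(Y)+\varepsilon I\quad\Longrightarrow\quad\|Y\|\le C\varepsilon^{2^{-r}}.$$

**Proof:** We use induction on $r$, for all $n$ simultaneously. If $r=0$, choose $W>0$ with $T(W)=-2I$. For $\tilde T$ near $T$ we have $\tilde T(W)\le-I$. Thus $\tilde T$ is stable and $\tilde T(Y-\varepsilon W)\ge0$, whence $Y\le\varepsilon W$.

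Let $r\ge1$ and suppose the assertion fails. Then there are resolvent positive $T_k\to T$ with $\beta(T_k)\le0$, matrices $Y_k\ge0$ and numbers $\varepsilon_k\in[0,1]$ such that
$$Y_k^2\le T_k(Y_k)+\varepsilon_kI,\qquad\|Y_k\|>k\,\varepsilon_k^{2^{-r}}. \tag{6}$$
The first inequality bounds $Y_k$, so the second forces $\varepsilon_k\to0$. We may assume that $T_k$ is stable. Indeed, (6) survives if $(T_k,\varepsilon_k)$ is replaced by $(T_k-s_k,\ \varepsilon_k+s_k\|Y_k\|)$ with sufficiently small $s_k>0$, $s_k\to0$.

Choose $V_k>0$ and $\tau_k>0$ with
$$\|V_k\|=1,\qquad T_k^*(V_k)=-\tau_kI.$$
Pairing with a nonzero nonnegative element of $\ker T$ shows that $\tau_k\to0$. Along a subsequence, $V_k\to V\ne0$ with $T^*(V)=0$.

Let $q=\operatorname{rank}V$. Take a unitary matrix $[R_k\ U_k]$ of eigenvectors of $V_k$, with $R_k$ belonging to the $q$ largest eigenvalues. Along a further subsequence it converges to $[R\ U]$, where $\operatorname{im}R=\operatorname{im}V$. We have $V_k\ge cR_kR_k^*$. Pairing (6) with $V_k$ gives $\langle V_k,Y_k^2\rangle\le n\varepsilon_k$, and therefore
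$$\|Y_kR_k\|\le C\sqrt{\varepsilon_k}. \tag{7}$$
For $q=n$ this contradicts (6). So let $q<n$.

The compressions $\hat T_k=T_k^{U_k}$ are stable. To see this, write $V_k=R_kV_k'R_k^*+U_kV_k''U_k^*$ with $V_k',V_k''>0$. Then (1), applied to $T_k^*$, gives
$$\hat T_k^*(V_k'')=-\tau_kI-U_k^*\,T_k^*(R_kV_k'R_k^*)\,U_k\le-\tau_kI.$$
Hence the limit $\hat T=T^U$ satisfies $\beta(\hat T)\le0$.

By Lemma 5(ii), $\operatorname{im}V$ is invariant, so $T(UXU^*)=U\hat T(X)U^*$. Every chain $(\mathcal W_j)$ for $\hat T$ thus yields a chain
$$0\subset\operatorname{im}V\subset\operatorname{im}V\oplus U\mathcal W_1\subset\dots\subset\mathbb K^n$$
for $T$. Its first section has spectral abscissa $0$, and the others are the sections of $(\mathcal W_j)$. Consequently $r(\hat T)\le r-1$. This is trivially true also when $\hat T$ is stable.

Put $\hat Y_k=U_k^*Y_kU_k$. By (7), $\|Y_k-U_k\hat Y_kU_k^*\|\le C\sqrt{\varepsilon_k}$. Compressing (6), we get
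$$\hat Y_k^2\le U_k^*Y_k^2U_k\le\hat T_k(\hat Y_k)+C\sqrt{\varepsilon_k}\,I.$$
The induction hypothesis for $\hat T$ gives $\|\hat Y_k\|\le C\varepsilon_k^{2^{-r}}$ for large $k$. Together with (7) this contradicts (6). □

### 4.2 Stabilizability and the quadratic term

The quadratic part of $\mathcal R$ has rank at most $m$, so it does not dominate $Y^2$ in general. We recover a full square from a stabilizing feedback, by the argument behind Kadison's inequality [Kad52].

**Lemma 9** *Let $W>0$ and $\Gamma_G(W)\le-I$. For $F\in\mathbb K^{m\times n}$ and $Y\in\mathcal H^n$ put $H=W^{-1}Y$ and $L=J_G^*\Gamma(Y)J_F$. Then*
$$\tfrac12H^*H\le\Gamma_F(YW^{-1}Y)+2L^*L.$$

**Proof:** Let $W^{-1/2}YW^{-1/2}=\sum\lambda_ip_i$ be the spectral decomposition, and put $W_i=W^{1/2}p_iW^{1/2}\ge0$. Then
$$W=\sum W_i,\quad Y=\sum\lambda_iW_i,\quad YW^{-1}Y=\sum\lambda_i^2W_i,\quad W_i(H-\lambda_iI)=0.$$
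For $x\in\mathbb K^n$ let $z_i=J_GHx-\lambda_iJ_Fx$. The upper component of $z_i$ lies in $\ker W_i$, so $z_i^*\Gamma(W_i)z_i=z_i^*\Pi(W_i)z_i\ge0$. Summation over $i$ gives
$$0\le(Hx)^*\Gamma_G(W)Hx-2\operatorname{Re}\,(Hx)^*Lx+x^*\Gamma_F(YW^{-1}Y)x.$$
The first two terms add up to at most $-\frac12|Hx|^2+2|Lx|^2$. □

**Proposition 10** *Let $X_0$ be an almost stabilizing solution of (2) for $d_0\in\mathcal D$, and let $r=r(\mathcal R'_{X_0})$. There are $\rho,C>0$ with the following property. If $\|d-d_0\|\le\rho$ and $X$ is an almost stabilizing solution for $d$ with $\|X-X_0\|\le\rho$, then $d\in\mathcal D$ and*
$$0\le X_+(d+\varepsilon)-X\le C\varepsilon^{2^{-r}}I\qquad(0\le\varepsilon\le1).$$

**Proof:** Choose $G$ and $W>0$ with $\Gamma_G(W)=-2I$ for the data $d_0$. From now on all operators belong to $d$, and $F=F(X)$. For small $\rho$ we have $\Gamma_G(W)\le-I$, the matrix $F$ is uniformly bounded, and $\Gamma_F$ lies in the neighbourhood that Proposition 8 provides for the closed-loop operator of $(d_0,X_0)$. In particular $d+\varepsilon\in\mathcal D$ for $\varepsilon\ge0$. The constants below do not depend on $d$, $X$ or $\varepsilon$.

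Put
$$X'=X_+(d+\varepsilon),\qquad Y=X'-X\ge0,\qquad Z=\Gamma(X')+M+\varepsilon I\ge0.$$
From $J_G^*ZJ_G\ge0$ we get $\Gamma_G(X')\ge-CI$, hence $X'\le CW$. So $Y$ and $Z$ are uniformly bounded.

By (3), $\Gamma(Y)J_F=(Z-\varepsilon I)J_F$. Since $(Z-\varepsilon I)^2\le\|Z\|Z+\varepsilon^2I$, the matrix $L$ of Lemma 9 satisfies
$$2L^*L\le\kappa J_F^*ZJ_F+C\varepsilon^2I\le\kappa\,\Gamma_F(Y)+C\varepsilon I$$
with a constant $\kappa\ge1$. Set
$$\tilde Y=YW^{-1}Y+\kappa Y=(Y+\kappa W)H.$$
Then $\tilde Y\ge Y$ and $\tilde Y^2=\tilde Y^*\tilde Y\le CH^*H$. Lemma 9 now yields constants $\theta,C_1>0$ with
$$\theta\tilde Y^2\le\Gamma_F(\tilde Y)+C_1\varepsilon I.$$
Decrease $\theta$ so that $\theta C_1\le1$, and apply Proposition 8 to $\theta\tilde Y$. □

The case $d=d_0$, $X=X_0$, $\varepsilon=0$ extends the last assertion of Theorem 3.

**Corollary 11** *For $d\in\mathcal D$, the matrix $X_+(d)$ is the only almost stabilizing solution of (2) in $\operatorname{dom}_+\mathcal R$.*

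### 4.3 The Hölder estimate

**Proof of Theorem 7(i):** Let $X_0=X_+(d_0)$ and $\alpha=2^{-r}$, and take $\rho,C$ from Proposition 10. To apply that proposition with $X=X_+(d)$, we must first show that $X_+$ is continuous at $d_0$.

For each $d\in\mathcal D$ the path $s\mapsto X_+(d+s)$, $s\ge0$, is concave, because $X_+$ is the largest solution of a linear matrix inequality. It is therefore continuous for $s>0$. It is continuous at $s=0$ by Proposition 10 with base point $d$.

Let $0<\sigma\le\rho$, and fix $0<t\le\min(1,\rho/2)$ with $Ct^\alpha<\sigma/3$. Then $\|X_+(d_0+t)-X_0\|<\sigma/3$. The matrix $X_+(d_0+t)$ is stabilizing, since $X_0$ solves the strict inequality for $d_0+t$. By the implicit function theorem and Theorem 3, all $d\in\mathcal D$ sufficiently near $d_0$ satisfy
$$\|d-d_0\|\le\rho/2,\qquad\|X_+(d+t)-X_0\|<\sigma/2.$$
Suppose that $\|X_+(d)-X_0\|\ge\sigma$ for such a $d$. Then $\|X_+(d+s)-X_0\|=\sigma$ for some $s\in[0,t]$. Proposition 10, applied to $d+s$ with $\varepsilon=t-s$, gives $\|X_+(d+t)-X_+(d+s)\|<\sigma/3$. Hence $\sigma<\sigma/2+\sigma/3$, a contradiction. This proves continuity.

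Now let $d,d'\in\mathcal D$ be near $d_0$, and let $X'=X_+(d')$. As $X'$ is bounded, the matrices $\Gamma(X')+M$ formed with $d$ and with $d'$ differ in norm by at most $\varepsilon:=C\|d-d'\|\le1$. So $X'$ lies in $\operatorname{dom}_+\mathcal R$ and solves $\mathcal R(X)\ge0$ for the data $d+\varepsilon$. By maximality and Proposition 10,
$$X_+(d')\le X_+(d+\varepsilon)\le X_+(d)+C\varepsilon^\alpha I.$$
Interchanging $d$ and $d'$ completes the proof. □

### 4.4 Optimality of the exponent

Given a chain, let $E_j$ be the orthogonal projection onto $\mathcal V_j^\perp$. The next lemma shows that the square roots accumulate if each section feeds all later ones.

**Lemma 12** *Let $d\in\mathcal D$, $X=X_+(d)$ and $T=\mathcal R'_X$. Suppose that for a chain of length $k$ there are $\mu\in(0,1]$ and nonzero $Y_1,\dots,Y_k\ge0$ with*
$$Y_j\mathcal V_{j-1}=0,\qquad T(Y_j)\ge\mu E_j.$$
*Then $\|X_+(d+\varepsilon)-X\|\ge c\,\varepsilon^{2^{-k}}$ for all $\varepsilon\ge0$.*

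**Proof:** Let $F=F(X)$ and $K(Y)=[0\ \ I]\,\Gamma(Y)J_F$. By (3), congruence with $\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]$ transforms $\Gamma(X+Y)+M+\operatorname{diag}(\varepsilon I,0)$ into
$$\begin{bmatrix}T(Y)+\varepsilon I&K(Y)^*\\K(Y)&Q(X+Y)\end{bmatrix}. \tag{8}$$
For $v\in\mathcal V_{j-1}$, invariance gives $0=v^*T(Y_j)v=(J_Fv)^*\Pi(Y_j)J_Fv$. Hence $\Pi(Y_j)J_Fv=0$ and $K(Y_j)v=0$.

Let $Y=\sum_{j=1}^k y_jY_j$ with $y_j\ge0$, and put $y_0=\varepsilon$. Then $Q(X+Y)\ge Q(X)>0$, and with a constant $\kappa>0$,
$$K(Y)^*Q(X)^{-1}K(Y)\le\kappa\sum_{j=1}^ky_j^2E_{j-1},\qquad T(Y)+\varepsilon I\ge\mu\sum_{j=1}^ky_{j-1}E_{j-1}.$$
The choice $y_j=(\mu y_{j-1}/\kappa)^{1/2}$ makes (8) nonnegative definite. Therefore $X_+(d+\varepsilon)\ge X+y_kY_k$, where $y_k=c\,\varepsilon^{2^{-k}}$. □

**Proof of Theorem 7(ii):** Write $d_0=(A,B,\Pi,M)$, $X_0=X_+(d_0)$ and $T=\mathcal R'_{X_0}$. If $r=0$, take $d=d_0$: for $c\|\Gamma(I)\|\le1$, maximality gives $X_+(d_0+\varepsilon)\ge X_0+c\varepsilon I$.

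Let $r\ge1$, and take a chain of length $r$ with $\beta(T^{(j)})=0$ for all $j$. With $D_j=U_jU_j^*$ define the positive operators
$$\Phi(X)=\sum_{j=1}^r\operatorname{tr}(D_jX)\,E_{j-1},\qquad\Psi(X)=\sum_{j=1}^rD_jXD_j.$$
Both are sums of maps $X\mapsto L^*XL$. For $0<\theta<\eta$ put
$$b_j=\beta\big(T^{(j)}+\eta\operatorname{tr}(\cdot)I\big),\qquad\hat A=-\tfrac12\sum_j(b_j+\theta)D_j,\qquad\Delta=\mathcal L_{\hat A}+\eta\Phi+\theta\Psi,$$
$$d=\big(A+\hat A,\ B,\ \Pi+\operatorname{diag}(\eta\Phi+\theta\Psi,0),\ M-\operatorname{diag}(\Delta(X_0),0)\big).$$
This modification preserves the form (5). As $\eta\to0$ we have $b_j\to0$ and $d\to d_0$. The matrix $\Gamma(X_0)+M$ is unchanged. So for small $\eta$ we have $d\in\mathcal D$, and $X_0$ solves (2) for $d$, with closed-loop operator $\tilde T=T+\Delta$.

The given chain is also a chain for $\tilde T$. Its sections
$$\tilde T^{(j)}=T^{(j)}+\eta\operatorname{tr}(\cdot)I-b_j$$
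do not depend on $\theta$ and have spectral abscissa $0$. Lemma 5(i) and Corollary 11 give $X_+(d)=X_0$.

Fix $\eta$. It remains to choose $\theta$ so that Lemma 12 applies. Take nonzero $Z_j\ge0$ with $\tilde T^{(j)}(Z_j)=0$. If $Z_jx=0$, then (1) gives $0\ge\eta\operatorname{tr}(Z_j)|x|^2$. Thus $Z_j>0$. With respect to $\mathcal V_{j-1}\oplus\operatorname{im}U_j\oplus\mathcal V_j^\perp$ we try
$$Y_j=\begin{bmatrix}0&0&0\\0&Z_j&H_j\\0&H_j^*&H_j^*Z_j^{-1}H_j\end{bmatrix}\ge0,$$
where empty blocks are omitted.

The first block row and column of $\tilde T(Y_j)$ vanish by invariance, and the $(2,2)$ block vanishes by (4). Since $\mathcal V_j$ is invariant, the $(3,3)$ block of $Y_j$ does not contribute to the $(2,3)$ block of $\tilde T(Y_j)$. Moreover, $\theta$ enters $\tilde T$ only through $\theta(\Psi-\mathrm{id})$. The $(2,3)$ block therefore has the form
$$(\mathcal S_j-\theta)(H_j)+C_j,$$
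with a real-linear operator $\mathcal S_j$ and a matrix $C_j$ that do not depend on $\theta$. Choose $\theta\in(0,\eta)$ outside the spectra of all $\mathcal S_j$, and then $H_j$ so that this block vanishes. Now $\tilde T(Y_j)\mathcal V_j=0$.

For $x=(x_1,x_2,x_3)$ put $w=(0,-Z_j^{-1}H_jx_3,x_3)$. Then $x-w\in\mathcal V_j$ and $Y_jw=0$. Applying (1) to the resolvent positive operator $\tilde T-\eta\Phi$, we obtain
$$x^*\tilde T(Y_j)x=w^*\tilde T(Y_j)w\ge\eta\,w^*\Phi(Y_j)w\ge\eta\operatorname{tr}(Z_j)|x_3|^2.$$
So $\tilde T(Y_j)\ge\eta\operatorname{tr}(Z_j)E_j$, and Lemma 12 applies with $k=r$. □

### 4.5 A system with one input and one noise source

The following system realizes the cascade of scalar quadratic equations familiar from [Stu00] and [EKL10].

**Proof of Theorem 7(iii):** Let $M=\operatorname{diag}(0,\dots,0,1)$ and
$$dx_j=\Big(-\frac{j^2}2x_j-jx_{j+1}+v\Big)dt+(jx_j+x_{j+1})\,dw,\qquad j=1,\dots,n,$$
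where $x_{n+1}=0$. Then $B=(1,\dots,1)^*$, the matrices $A$ and $A_1$ are upper triangular, and
$$\mathcal R(X)=T(X)-XBB^*X,\qquad T(X)=\mathcal L_A(X)+A_1^*XA_1.$$
With $e_{n+1}=0$ we have $A^*e_j=-\frac{j^2}2e_j-je_{j+1}$ and $A_1^*e_j=je_j+e_{j+1}$. Hence
$$T(e_je_j^*)=e_{j+1}e_{j+1}^*. \tag{9}$$
The spaces $\operatorname{span}(e_1,\dots,e_j)$ form a chain whose sections are zero. So $X=0$ is an almost stabilizing solution.

To prove stabilizability, we first show that no nonzero $Y\ge0$ satisfies $\Gamma(Y)\ge0$. The lower right entry of $\Gamma(Y)$ is zero, so such a $Y$ would satisfy $YB=0$ and $T(Y)\ge0$. Let $j$ be minimal with $y=Ye_j\ne0$. By (4), $e_j^*T(Y)e_j=0$, and therefore
$$0=T(Y)e_j=\Big(A^*+jA_1^*-\frac{j^2}2I\Big)y.$$
The matrix in parentheses is triangular with diagonal entries $-(l-j)^2/2$, $l=1,\dots,n$, and it annihilates $e_j$. So $y$ is a nonzero multiple of $e_j$, contradicting $B^*y=0$.

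It follows that the convex cones $\{\Gamma^*(W)\mid W>0\}$ and $\{X\mid X<0\}$ cannot be separated. Hence $\Gamma^*(W)<0$ for some $W>0$. For $G=W_{21}W_{11}^{-1}$, the matrices $W$ and $J_GW_{11}J_G^*$ differ only in the lower right entry. Thus $(\Gamma_G)^*(W_{11})=\Gamma^*(W)<0$, and $\Gamma_G$ is stable. We conclude that $d\in\mathcal D$, and $X_+(d)=0$ by Corollary 11.

Finally let $y_0=\varepsilon$, $y_j=(y_{j-1}/n)^{1/2}$ and $Y=\operatorname{diag}(y_1,\dots,y_n)$. By (9),
$$T(Y)+\varepsilon I\ge\operatorname{diag}(y_0,\dots,y_{n-1})=nY^2\ge YBB^*Y.$$
Therefore $X_+(d+\varepsilon)\ge Y$, and $y_n\ge\varepsilon^{2^{-n}}/n$. □

### 4.6 Dependence on the weight alone

In the setting of [DH00] our results read as follows.

**Corollary 13** *Fix $A,B,\Pi$. The map $M\mapsto X_+$ is locally Hölder continuous with exponent $2^{-n}$ on all of $\mathcal M_0\cap\mathcal M_1$, and no larger exponent is valid for all systems of dimension $n$. The map is Lipschitz continuous near a point of $\mathcal M_0\cap\mathcal M_1$ if and only if this point belongs to $\mathcal M_2$.*

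**Proof:** Only the last "only if" is not contained in Theorem 7. If $X_+$ is not stabilizing, Proposition 1(i) gives a nonzero $Y_1\ge0$ with $\mathcal R'_{X_+}(Y_1)=0$. Lemma 12 with $k=1$ then shows that $X_+$ grows at least like $\sqrt\varepsilon$ along $M+\varepsilon I$. □

**Remark 14** (i) The exactness in Theorem 7(ii) refers to neighbourhoods in the space of all data. On smaller families the exponent can be better. If only data with $\Pi=0$ are compared, it is at least $1/(2n)$.

Indeed, Proposition 8 is then needed only for $\tilde T=\mathcal L_{\tilde A}$, with the spectrum of $\tilde A$ in the closed left half-plane. For $\varepsilon>0$ we have $Y\le Y_\varepsilon$, where $Y_\varepsilon$ is the stabilizing solution of $Y^2=\mathcal L_{\tilde A}(Y)+\varepsilon I$. Let $s(\varepsilon)$ be the sum of $|\operatorname{Re}\lambda|$ over the eigenvalues of the Hamiltonian matrix $\left[\begin{smallmatrix}\tilde A&-I\\-\varepsilon I&-\tilde A^*\end{smallmatrix}\right]$. Its stable eigenvalues are those of $\tilde A-Y_\varepsilon$, so $2\operatorname{tr}Y_\varepsilon=s(\varepsilon)-s(0)$. By Ostrowski's eigenvalue perturbation bound this is $O(\varepsilon^{1/(2n)})$, uniformly for bounded $\tilde A$. The arguments of Secs. 4.2 and 4.3 then go through with this exponent.

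(ii) In general $X_+$ has no continuous extension to limits of admissible data at which $Q$ becomes singular. For $n=m=1$, $A=-\frac12$, $B=0$, $\Pi=0$ and $M=\left[\begin{smallmatrix}0&s\\s&q\end{smallmatrix}\right]$ with $s\in\mathbb R$ and $q>0$, one finds $X_+=-s^2/q$. This has no limit as $M\to0$.
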